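# A Short Convergence Proof for the Projected Consensus Algorithm on Fixed, Strongly Connected, Aperiodic Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—This letter gives a short, self-contained proof of a theorem of Takahashi and Kawashima. The theorem states that the projected consensus algorithm drives all agents to one common point of their closed convex constraint sets in $\mathbb{R}^n$ if: 1) such a point exists; 2) the communication graph is fixed, strongly connected and aperiodic; and 3) the fixed nonnegative weights used by each agent sum to one. Expanding one square shows that the new state of each agent approaches the previous state of each agent it listens to. Consensus then follows because the asymptotic periods of a sequence form a subgroup of the integers. No result on matrix powers and no general convergence theorem for iterations is used. We also show that the convergence is exponential if, in addition, the constraint sets are polyhedra.**

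***Index Terms*—Constrained consensus, convex feasibility, distributed algorithms.**

## I. Introduction

In the constrained consensus problem, each of $m$ agents knows one closed convex set, and the agents must agree on a point that lies in all of the sets. Nedić *et al.* [1] introduced the projected consensus algorithm, in which an agent averages the states it receives and projects the result onto its own set. Their convergence proof covers time-varying graphs, and assumes doubly stochastic weights and a self-loop at every vertex. Nedić and Liu [2] removed double stochasticity but kept the self-loops. Takahashi and Kawashima [3] showed that, on a fixed strongly connected graph, aperiodicity can replace the self-loops.

The proof in [3] starts from primitivity, the fact that all pairs of vertices of such a graph are joined by walks of one common length $r$. Four further lemmas show that the largest distance from the states to a feasible point drops strictly within $r$ steps unless the agents already agree. Zangwill's global convergence theorem [4] is then applied to the $r$-step map.

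Two other lines of work come close to the same theorem. Fullmer and Morse [5, Lemma 2] proved that a block of iterations is a paracontraction when the product of its weight matrices is positive. Their main theorem assumes self-loops, but this lemma does not, and it can be combined with primitivity and the convergence theorem for paracontractions [6]. Proskurnikov and Cao [7] proved that bounded solutions of an averaging inequality with a primitive matrix reach consensus (see also [8]). Their application to the present algorithm is stated with self-loops, and also invokes a convergence result for perturbed averaging.

The purpose of this letter is to prove the theorem of [3] at full strength with none of these tools, not even primitivity. The key step is to compare the state of an agent at time $k+1$ with the states of its in-neighbors at time $k$. A single inequality then handles averaging and projection together, without case distinctions, and aperiodicity is used directly in its defining form. Apart from elementary linear algebra, the proof needs only the angle property of projections, the Bolzano–Weierstrass theorem, and the fact that every subgroup of $\mathbb{Z}$ has the form $d\mathbb{Z}$.

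Several ingredients are borrowed. Our Lyapunov function is the one in [2], where it is traced to work of Touri, and Lemma 1 is classical. Inequality (4) is the standard three-point inequality for a constrained least-squares problem. The closing subsequence argument is the usual one for Fejér monotone sequences [9], and is also used in [3]. Passing information along walks appears in [3, Lemma 5], and forming a group of periods is a familiar device in renewal theory. What we contribute is the edgewise form of the decrement in Lemma 2 and its combination with Lemma 3, which we have not found in earlier work.

As a supplement, we prove exponential convergence when the sets are also polyhedral. This covers the linear equations with nonnegativity constraints for which exponential convergence was observed numerically in [3].

## II. Projected Consensus Algorithm

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. Let $X_1,\dots,X_m\subseteq\mathbb{R}^n$ be nonempty closed convex sets, let $X=\cap_{i=1}^m X_i$, and let $P_{X_i}$ be the projection onto $X_i$. Given nonnegative weights $a^i_j$ and seeds $\boldsymbol{s}^i\in\mathbb{R}^n$, the algorithm sets $\boldsymbol{x}^i(0)=P_{X_i}[\boldsymbol{s}^i]$ and, for $k=0,1,2,\dots$,

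$$
\boldsymbol{x}^i(k+1)=P_{X_i}[\boldsymbol{w}^i(k)],\qquad \boldsymbol{w}^i(k)=\sum_{j=1}^m a^i_j\,\boldsymbol{x}^j(k). \tag{1}
$$

The communication graph $G$ has vertices $1,\dots,m$ and edge set $E=\{(j,i)\mid a^i_j>0\}$, where $(j,i)$ is directed from $j$ to $i$. It is called aperiodic if no integer greater than one divides the lengths of all of its directed cycles.

The angle property of projections states that if $\boldsymbol{y}=P_{X_i}[\boldsymbol{w}]$, then

$$
\langle \boldsymbol{w}-\boldsymbol{y},\,\boldsymbol{y}-\boldsymbol{x}\rangle\ge 0\qquad\text{for all }\boldsymbol{x}\in X_i. \tag{2}
$$

It holds because $\|\boldsymbol{w}-\boldsymbol{y}-\tau(\boldsymbol{x}-\boldsymbol{y})\|^2$ is minimized over $\tau\in[0,1]$ at $\tau=0$.

The analyses in [2] and [3] treat the two halves of (1) separately. The averaging half produces a term that compares two in-neighbors of an agent at the same time instant. In [2], self-loops turn this into a comparison along each edge. In the next section, we obtain such a comparison without self-loops by allowing a delay of one step.

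## III. Convergence Analysis

We work under the hypotheses of [3].

*Assumption 1:* The weights and the graph $G$ have the following properties.

1) $\sum_{j=1}^m a^i_j=1$ for every $i$.
2) $G$ is strongly connected.
3) $G$ is aperiodic.

We first recall how the coefficients of the Lyapunov function are obtained.

*Lemma 1:* Under the first two conditions of Assumption 1, there are positive numbers $\pi_1,\dots,\pi_m$ with sum one such that $\sum_i\pi_i a^i_j=\pi_j$ for every $j$.

*Proof:* Let $\boldsymbol{A}$ have $(i,j)$ entry $a^i_j$. The rows of $\boldsymbol{A}-\boldsymbol{I}$ sum to zero, so this matrix is singular and $\boldsymbol{v}\boldsymbol{A}=\boldsymbol{v}$ for some row vector $\boldsymbol{v}$ with $\sum_i|v_i|=1$. Put $\pi_i=|v_i|$. Then $\pi_j\le\sum_i\pi_i a^i_j$. Both sides sum to one over $j$, so equality holds for every $j$. In particular, $\pi_i>0$ and $(j,i)\in E$ imply $\pi_j>0$. By strong connectivity, every $\pi_j$ is positive. ■

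For $\boldsymbol{x}\in X$, define

$$
F_{\boldsymbol{x}}(k)=\sum_i\pi_i\|\boldsymbol{x}^i(k)-\boldsymbol{x}\|^2,\qquad
D(k)=\sum_{i,j}\pi_i a^i_j\|\boldsymbol{x}^i(k+1)-\boldsymbol{x}^j(k)\|^2 .
$$

The next lemma is the only estimate we need.

*Lemma 2:* Under the first two conditions of Assumption 1, every $\boldsymbol{x}\in X$ and $k\ge0$ satisfy

$$
F_{\boldsymbol{x}}(k+1)+D(k)\le F_{\boldsymbol{x}}(k). \tag{3}
$$

*Proof:* Fix $i$ and put $\boldsymbol{y}=\boldsymbol{x}^i(k+1)$. Writing $\boldsymbol{x}^j(k)-\boldsymbol{x}=(\boldsymbol{x}^j(k)-\boldsymbol{y})+(\boldsymbol{y}-\boldsymbol{x})$, expanding the square and using (2), we get

$$
\begin{aligned}
\sum_j a^i_j\|\boldsymbol{x}^j(k)-\boldsymbol{x}\|^2
&=\sum_j a^i_j\|\boldsymbol{x}^j(k)-\boldsymbol{y}\|^2+2\langle\boldsymbol{w}^i(k)-\boldsymbol{y},\boldsymbol{y}-\boldsymbol{x}\rangle+\|\boldsymbol{y}-\boldsymbol{x}\|^2\\
&\ge\sum_j a^i_j\|\boldsymbol{x}^j(k)-\boldsymbol{x}^i(k+1)\|^2+\|\boldsymbol{x}^i(k+1)-\boldsymbol{x}\|^2 .
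\end{aligned} \tag{4}
$$

Multiply by $\pi_i$ and sum over $i$. By Lemma 1, the left-hand side becomes $F_{\boldsymbol{x}}(k)$. ■

The last lemma removes the delay of one step. It concerns arbitrary sequences, and all limits are taken as $k\to\infty$.

*Lemma 3:* Let $G$ be strongly connected and aperiodic. If sequences $\boldsymbol{x}^1(k),\dots,\boldsymbol{x}^m(k)$ in $\mathbb{R}^n$ satisfy

$$
\boldsymbol{x}^i(k+1)-\boldsymbol{x}^j(k)\to\boldsymbol{0}\qquad\text{for every }(j,i)\in E, \tag{5}
$$

then $\boldsymbol{x}^i(k)-\boldsymbol{x}^1(k)\to\boldsymbol{0}$ for every $i$.

*Proof:* Adding (5) along a directed walk of length $t$ from $1$ to $i$ gives

$$
\boldsymbol{x}^i(k+t)-\boldsymbol{x}^1(k)\to\boldsymbol{0}. \tag{6}
$$

The set of asymptotic periods

$$
S=\{t\in\mathbb{Z}\mid \boldsymbol{x}^1(k+t)-\boldsymbol{x}^1(k)\to\boldsymbol{0}\}
$$

contains $0$ and is closed under subtraction, so $S=d\mathbb{Z}$ for some $d\ge0$. By (6), it contains the length of every closed walk from vertex $1$. Given any cycle, take such a walk that meets it, with and without an extra lap of the cycle. The difference of the two lengths is the length of the cycle, which therefore lies in $S$. Aperiodicity now gives $d=1$, that is, $S=\mathbb{Z}$.

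For any $i$, choose a walk from $1$ to $i$ and let $t$ be its length. Since $t\in S$, (6) yields $\boldsymbol{x}^i(k+t)-\boldsymbol{x}^1(k+t)\to\boldsymbol{0}$. ■

The main result, which is [3, Theorem 2], now follows.

*Theorem 1:* Suppose that $X\neq\emptyset$ and that Assumption 1 holds. Then, for any seeds, there is a point $\boldsymbol{u}\in X$ such that the states generated by (1) satisfy $\boldsymbol{x}^i(k)\to\boldsymbol{u}$ for every $i$.

*Proof:* Take any $\boldsymbol{x}\in X$. By (3), $F_{\boldsymbol{x}}(k)\le F_{\boldsymbol{x}}(0)$ and $\sum_k D(k)\le F_{\boldsymbol{x}}(0)$. Since every $\pi_i$ is positive, the states are bounded and (5) holds.

Let $\boldsymbol{u}$ be the limit of a subsequence $\boldsymbol{x}^1(k_l)$. By Lemma 3, $\boldsymbol{x}^i(k_l)\to\boldsymbol{u}$ for every $i$. Each $X_i$ is closed and contains $\boldsymbol{x}^i(k_l)$, so $\boldsymbol{u}\in X$. Hence $F_{\boldsymbol{u}}(k)$ is nonincreasing by (3). It tends to zero along $k_l$, and therefore along the whole sequence. ■

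## IV. Application to Linear Equations and Inequalities

The proof of Theorem 1 is complete and does not depend on this section. Here we show that (3) also gives a convergence rate when each $X_i$ is a polyhedron, that is, the solution set of finitely many linear inequalities. The sets $X_i=\{\boldsymbol{x}\mid\boldsymbol{b}_i\boldsymbol{x}=c_i,\ \boldsymbol{x}\ge\boldsymbol{0}\}$ used in the experiments of [3] are of this kind. The rate for graphs in which some self-loops are missing was left open there.

We use Hoffman's error bound [10]: the distance from a point to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. The violation of an inequality defining $X_i$ is in turn at most a constant times the distance to $X_i$. Thus, if $X\ne\emptyset$, there is $\kappa>0$ such that

$$
\operatorname{dist}(\boldsymbol{y},X)\le\kappa\max_i\operatorname{dist}(\boldsymbol{y},X_i)\qquad\text{for all }\boldsymbol{y}\in\mathbb{R}^n. \tag{7}
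$$

Deriving a rate from a regularity condition such as (7) is a standard method [2], [9].

*Theorem 2:* Suppose that the hypotheses of Theorem 1 hold and that every $X_i$ is a polyhedron. Then, for any seeds, there are $C>0$ and $q\in(0,1)$ such that $\|\boldsymbol{x}^i(k)-\boldsymbol{u}\|\le Cq^k$ for all $i$ and $k$, where $\boldsymbol{u}$ is the limit in Theorem 1.

*Proof:* We first find $r\ge1$ such that every vertex is reached from vertex $1$ by a walk of length $r$. Apply Theorem 1 with all sets equal to $\mathbb{R}$ and seeds $1,0,\dots,0$. The states are then $(\boldsymbol{A}^k)_{i1}$. Since $\sum_i\pi_i(\boldsymbol{A}^k)_{i1}=\pi_1$, their common limit is $\pi_1>0$. Hence some $r\ge1$ satisfies $(\boldsymbol{A}^r)_{i1}>0$ for all $i$, as required.

Returning to the given sets, put $W(k)=\inf_{\boldsymbol{x}\in X}F_{\boldsymbol{x}}(k)$, which is nonincreasing by (3). Fix $k$ and let $\Delta=D(k)+\dots+D(k+r-1)$. Summing (3) and taking the infimum over $\boldsymbol{x}$ gives

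$$
W(k+r)+\Delta\le W(k). \tag{8}
$$

Let $\beta=\min_{(j,i)\in E}\pi_i a^i_j$ and $\boldsymbol{y}=\boldsymbol{x}^1(k)$. Along a walk of length $r$ from $1$ to $i$, the triangle and Cauchy–Schwarz inequalities give

$$
\|\boldsymbol{x}^i(k+r)-\boldsymbol{y}\|\le\sum_{t=0}^{r-1}\sqrt{D(k+t)/\beta}\le\sqrt{r\Delta/\beta}.
$$

Since $\boldsymbol{x}^i(k+r)\in X_i$, (7) shows that $\boldsymbol{y}$ is within $\kappa\sqrt{r\Delta/\beta}$ of $P_X[\boldsymbol{y}]$. Consequently,

$$
W(k+r)\le F_{P_X[\boldsymbol{y}]}(k+r)\le L\Delta,\qquad L=(1+\kappa)^2r/\beta .
$$

Together with (8), this gives $W(k+r)\le\frac{L}{1+L}W(k)$.

Finally, every $\boldsymbol{x}\in X$ satisfies $\|\boldsymbol{u}-\boldsymbol{x}\|^2=\lim_{t\to\infty}F_{\boldsymbol{x}}(t)\le F_{\boldsymbol{x}}(k)$ and $\pi_i\|\boldsymbol{x}^i(k)-\boldsymbol{x}\|^2\le F_{\boldsymbol{x}}(k)$. Applying the triangle inequality and taking the infimum over $\boldsymbol{x}$, we obtain

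$$
\|\boldsymbol{x}^i(k)-\boldsymbol{u}\|\le(1+\pi_i^{-1/2})\sqrt{W(k)}\le(1+\pi_i^{-1/2})\sqrt{W(0)}\left(\frac{L}{1+L}\right)^{\lfloor k/r\rfloor/2}.
$$

The claim follows with $q=(L/(1+L))^{1/(2r)}$. ■

## V. Conclusion

We have reproved the convergence theorem of Takahashi and Kawashima under its original hypotheses: closed convex sets with a common point, fixed row-stochastic weights, and a strongly connected aperiodic graph. One expansion of a square gives agreement along each edge up to a delay of one step, and the group of asymptotic periods removes the delay. For polyhedral sets, the same inequality gives exponential convergence. Time-varying graphs are not treated here, since Lemmas 1 and 3 rely on the weights and the graph being fixed.
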